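# Optimal Four-Angle Rotation Trees for Mean Flattening in KV-Cache Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Rotation Quantization (TRQ) flattens the mean of a block of $d$-dimensional cache vectors with a tree of $d-1$ planar rotations, each using one of four angles. Lucas, Prastakos and Mazumder proved that greedy angles are optimal when the tree is fixed in advance. We remove this restriction. A greedy rule running in $O(d\log d)$ time is globally optimal over all trees and all assignments of the four angles. It leaves less than a fraction $3-2\sqrt2\approx0.172$ of any nonzero mean's squared norm unflattened, and we give the exact worst case in every dimension. In contrast, every fixed tree leaves a fraction at least $1-d^{-0.228}$ for some mean, about $0.67$ at $d=128$. We then charge for storing the tree. For $d\ge128$ divisible by 8, we encode the tree and its angles in the same $2(d-1)$ bits as TRQ, in polynomial time. The residual is never larger than TRQ's, and its fraction is always at most $1/3$. For large $d$ the worst-case fraction is $3-2\sqrt2+2^{-\Theta(d/\log d)}$, which is optimal for four-angle trees at this storage, up to the constant in the exponent.

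## 1. Introduction

Video diffusion transformers keep the keys and values of past frames in a cache, and quantizing this cache saves a large share of inference memory. TRQ [1] exploits the mean $\mu$ that neighboring frames have in common. It rotates $\mu$ towards a constant vector, which the offset of an asymmetric quantizer represents for free. The rotation is a tree of planar rotations with angles in $\{0,\pi/4,\pi/2,3\pi/4\}$, so applying it needs only additions, swaps and scalings by $1/\sqrt2$.

The main theorem of [1] states that, for a fixed pairing of the channels, choosing each angle greedily minimizes the unflattened part of $\mu$. Two questions remain.

**(i) Which tree should be used?** TRQ selects its pairing offline by local search and shares it across blocks. Its theorem compares the fitted angles only with other angles on that tree.

**(ii) How flat can the mean be made?** Optimality within a family does not say that the family contains a good rotation. We show that every fixed tree misses almost all of some mean when $d$ is large.

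We answer both questions for trees with these four angles. Always rotating the two smallest active coordinates solves the joint problem over trees and angles, and it keeps more than $82.8\%$ of the squared norm (Theorem 1). The best guarantee of a fixed tree decays polynomially in $d$ and is $33.0\%$ at $d=128$ (Theorem 2).

A tree chosen per block must be stored, and listing its pairs takes order $d\log d$ bits. Theorem 3 shows that the original $2(d-1)$ bits suffice when $d\ge128$ is a multiple of 8. They guarantee $2/3$ of the squared norm, and the guarantee tends to the unrestricted $82.8\%$ as $d$ grows. We also determine the order of the exponent in this convergence. All results concern the mean-flatness objective of [1], and we report no video experiments.

## 2. Related Work

**Rotations for quantization.** QuaRot [2] spreads outliers with a rotation shared by all tokens. PrismQuant [3] aligns dominant directions with a grouped quantizer through Householder reflections. PolarQuant [4] describes a vector by a fixed tree of quantized angles and bounds the expected error for Gaussian inputs. For codes that draw each coordinate from a fixed finite alphabet, the worst-case angular error tends to $\pi/2$ [5]. The closest work is [1], and we know of no later strengthening of its theorem.

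**Generalized Huffman coding.** Maximizing $\sum_i p_i t^{\ell_i}$ over the lengths $\ell_i$ of a prefix code is solved by a variant of Huffman's algorithm [6, 7]. Our problem is the case $t=1/\sqrt2$, except that symbols may be dropped. The classical Rényi-entropy bound, reviewed and refined by Baer [8], translates to keeping one half of the squared norm.

Böcherer and Mathar [9] allow dropped symbols for a Kullback–Leibler objective. Our proof of optimality adapts their exchange argument to a different merging rule. Our sharp bound uses the monotonicity of Huffman merges, as in Gallager's redundancy bound [10]. To our knowledge, that sharp bound and the lower bounds and code of Theorems 2 and 3 are new.

**Coding tools.** Our code uses the $E_8$ lattice [11], enumerative coding [12], herding [13], systematic sampling [14] and greedy load balancing [15]. These tools are standard, and we prove the forms that we need.

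## 3. Preliminaries

### 3.1. Rotation trees

Vectors are rows, $d\ge2$, and $\|\cdot\|$ is the Euclidean norm. Initially all coordinates are *active*. A planar rotation maps two active values $(x,y)$ to
$$(x\cos\theta+y\sin\theta,\ -x\sin\theta+y\cos\theta),\qquad \theta\in\Theta=\{0,\tfrac\pi4,\tfrac\pi2,\tfrac{3\pi}4\},$$
and then retires the second coordinate. A *layout* $T$ is a sequence of $d-1$ such pairs that leaves only coordinate 1, the *root*, active. It is a binary tree of arbitrary shape. Let $\mathcal G_T$ be the set of orthogonal matrices obtained by assigning angles to $T$, and let $\mathcal G=\bigcup_T\mathcal G_T$.

The greedy angle of [1] maximizes the magnitude of the first output. This magnitude is $F(|x|,|y|)$, where
$$F(a,b)=\max\{a,\ b,\ (a+b)/\sqrt2\}.$$
Throughout,
$$\beta=\sqrt2-1,\qquad \beta^2=3-2\sqrt2,\qquad 2\beta+\beta^2=1 .$$

### 3.2. Mean flatness

Let $H$ be an orthogonal matrix whose first row is $\mathbf 1/\sqrt d$, such as the normalized Walsh–Hadamard matrix. The objective of [1] is
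$$\mathcal J_\mu(G)=\min_{c\in\mathbb R}\|\mu GH-c\mathbf 1\|^2=\|\mu\|^2-\langle\mu,g\rangle^2. \tag{1}$$
Here $g$ is the first column of $G$, which we call its *root direction*. The second equality follows by multiplying by $H^\top$. The worst-case residual of a family $\mathcal F\subseteq\mathcal G$ is
$$\varepsilon(\mathcal F)=\max_{\mu\ne0}\ \min_{G\in\mathcal F}\ \mathcal J_\mu(G)/\|\mu\|^2 .$$

Running times count real arithmetic operations, including comparisons, floors and square roots. Ties are broken by a fixed rule.

## 4. Method

### 4.1. Global optimality over all trees

We let the greedy procedure choose the pairs as well as the angles:

> Start from $\mu$. While two or more coordinates are active, take the two of smallest magnitude, rotate them by the greedy angle, and keep the lower index active.

Call the resulting matrix $G_\star(\mu)$. With a heap, the procedure takes $O(d\log d)$ time.

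**Theorem 1 (Global optimality over all trees).** *For every $d\ge2$ and every $\mu\in\mathbb R^d$,*
$$\mathcal J_\mu(G_\star(\mu))=\min_T\ \min_{G\in\mathcal G_T}\mathcal J_\mu(G)\ \le\ \frac{\beta^2-\beta^{2d}}{1-\beta^{2d}}\,\|\mu\|^2\ \le\ (3-2\sqrt2)\|\mu\|^2 .$$
*The first inequality is an equality for $\mu=(1,\beta,\dots,\beta^{d-1})$.*

The loss does not compound with depth because the merged magnitudes only increase. Each loss can therefore be charged to the growth of the smallest active values. The proof is in Section 7.1.

**Example.** For $\mu=(1,2,1,\sqrt2)$ the procedure merges $(1,1)$, then $(\sqrt2,\sqrt2)$, then $(2,2)$. The whole squared norm 8 reaches the root. No balanced tree keeps more than $7.33$, under any permutation of the channels.

### 4.2. The limit of a fixed tree

**Theorem 2 (Worst case of a fixed tree).** *Let $\alpha=\log_2(1+\beta^2)=0.2284\ldots$ Every layout $T$ on $d$ channels satisfies*
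$$\varepsilon(\mathcal G_T)\ge1-d^{-\alpha},$$
*with equality when $d$ is a power of two and $T$ is balanced.*

The upper bound for balanced trees is what one gets by iterating the per-rotation factor $\cos^2(\pi/8)$ noted in [1]. Theorem 2 shows that no calibration and no other fixed shape improves on it. The proof is in Section 7.2.

### 4.3. Storing the tree in two bits per rotation

**Theorem 3 (Optimal flattening at equal storage).** *There are absolute constants $c,C,d_0>0$ such that the following holds. Let $d\ge128$ be a multiple of 8, and fix any layout $T$. There are a deterministic polynomial-time encoder and decoder that map each $\mu$ to $2(d-1)$ bits, and those bits to a matrix $G\in\mathcal G$, such that:*

1. *$\mathcal J_\mu(G)\le\min_{G'\in\mathcal G_T}\mathcal J_\mu(G')$;*
2. *$\mathcal J_\mu(G)\le\frac13\|\mu\|^2$;*
3. *if $d\ge d_0$, then $\mathcal J_\mu(G)\le\big(3-2\sqrt2+2^{-cd/\log d}\big)\|\mu\|^2$.*

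*Conversely, every $\mathcal F\subseteq\mathcal G$ with $|\mathcal F|\le4^{d-1}$ has $\varepsilon(\mathcal F)\ge3-2\sqrt2+2^{-Cd/\log d}$.*

Part 1 is possible because a fixed tree has fewer than $3^d$ root directions, so almost all $4^{d-1}$ bit strings are free. For part 2 we store a lattice approximation of $\mu$ and an index into a list of trees built from it.

That construction pays both the lattice error and the tree error. Part 3 avoids paying twice. It stores the depths of the few largest channels exactly, and shows that the remaining channels can fill any leftover room in the tree. The proof is in Sections 7.3–7.5.

These bounds carry over to reconstruction error. Let $\mathcal Q_b$ round each row to the nearest of $2^b$ equally spaced values from its minimum to its maximum.

**Corollary 1 (Quantization error bound).** *Let $X\in\mathbb R^{n\times d}$ have mean row $\mu$, and let $E$ be $X$ with $\mu$ subtracted from each row. Put $\widehat X=\mathcal Q_b(XGH)(GH)^\top$. Then*
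$$\frac{\|\widehat X-X\|_F^2}{nd}\le\frac{\eta\|\mu\|^2+\|E\|_F^2/n}{2(2^b-1)^2},$$
*where $\eta=3-2\sqrt2$ for $G=G_\star(\mu)$, and $\eta=1/3$ for the matrix of Theorem 3. Moreover, $G_\star(\mu)$ minimizes the bound of [1, Corollary 1] over all of $\mathcal G$.*

The proof is in Section 7.6.

## 5. Comparison of Guarantees

The table gives the worst-case residual fraction. Every row uses $d-1$ rotations with angles in $\Theta$.

| Choice of tree | Bits per block | $d=128$ | $d\to\infty$ |
|---|---|---|---|
| Fixed and balanced, as in [1] | $2(d-1)$ | $0.6699\ldots$ | $1$ |
| Fixed, any shape (Theorem 2) | $2(d-1)$ | $\ge0.6699$ | $1$ |
| Encoded per block (Theorem 3) | $2(d-1)$ | $\le1/3$ | $3-2\sqrt2$ |
| Optimal per block (Theorem 1) | $O(d\log d)$ | $0.1715\ldots$ | $3-2\sqrt2$ |

## 6. Conclusion and Limitations

Greedy fitting remains exact when the tree is optimized together with its four-valued angles. The resulting worst-case residual is independent of the dimension, and asymptotically it needs no more storage than a fixed tree.

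The code of Theorem 3 is not designed for speed. Its decoder may run the greedy procedure thousands of times, and the constant $d_0$ is far above practical head dimensions. Trees that vary by block can also be deeper and harder to parallelize.

Our optimality claims are restricted to four-angle trees. If general multiplications are allowed, a Householder reflection built from the codebook of Lemma 1 leaves a smaller worst-case residual. The exact optimum at 254 bits for $d=128$ remains open, as does the effect on video quality.

## 7. Appendix

Let $\mathcal W=\{0,1,\frac12,\frac14,\dots\}$. The *weights* of a vector are its squared entries. A unit vector is *dyadic* if all its weights lie in $\mathcal W$.

### 7.1. Proof of Theorem 1

*Root directions are dyadic.* Suppose the two inputs of a rotation are $\langle\mu,g\rangle$ and $\langle\mu,g'\rangle$. Then $g$ and $g'$ have disjoint supports, and the active output has direction $g$, $g'$ or $(g'\pm g)/\sqrt2$. By induction every root direction is dyadic.

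If the smallest nonzero weight $w$ of a dyadic vector is below 1, it occurs at least twice. Indeed, $1/w$ is even, and every larger weight is an even multiple of $w$. Merging two copies shows by induction that nonzero weights are at least $2^{1-d}$, so there are finitely many dyadic vectors. For $a_1,\dots,a_n\ge0$ define
$$N(a)=\max\Big\{\sum_i a_i\sqrt{w_i}:\ w_i\in\mathcal W,\ \sum_i w_i=1\Big\}.$$
This function is symmetric and nondecreasing in each argument. Write $N(\mu)$ for its value at the magnitudes of $\mu$. Every root direction satisfies $|\langle\mu,g\rangle|\le N(\mu)$.

*Optimality.* Let $a\ge b$ be the two smallest entries of a list, and let $u$ denote the others. We claim that
$$N(u,a,b)=N(u,F(a,b)). \tag{2}$$
A weight $w$ on $F(a,b)$ can be given wholly to $a$, or split equally between $a$ and $b$. One of these choices preserves the value, which proves "$\ge$".

For "$\le$", take optimal weights ordered in the same way as the entries, so that $b$ and $a$ carry the two smallest. If $b$ has weight zero, the value is at most $N(u,a)$. Otherwise both have the same weight $w$, and together they contribute $\frac{a+b}{\sqrt2}\sqrt{2w}$. The value is then at most $N(u,(a+b)/\sqrt2)$. Monotonicity proves (2).

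By (2), the greedy procedure ends with root magnitude $N(\mu)$. By (1), it is optimal over $\mathcal G$.

*The sharp bound.* Merging magnitudes $a\ge b$ retires the squared norm
$$\ell(a,b)=a^2+b^2-F(a,b)^2=\min\{b^2,\ (a-b)^2/2\}.$$
For $0\le\lambda\le\beta/2$,
$$\lambda b^2+\ell(a,b)\le\beta^2(1+\lambda)a^2. \tag{3}$$
If $b\le\beta a$, this follows from $\ell\le b^2$. On $\beta a\le b\le a$, the function $\lambda b^2+(a-b)^2/2$ is convex. Its endpoint values are $\beta^2(1+\lambda)a^2$ and $\lambda a^2$. The second is at most the first because $\beta^2/(1-\beta^2)=\beta/2$.

Let $a_t\ge b_t$ be the magnitudes merged at step $t$, and let $L_t$ be the total loss after that step. After step $t$, every active magnitude is at least $a_t$. Hence $a_t\le b_{t+1}$ and $a_{d-1}\le N(\mu)$.

Put $\lambda_t=\beta^2+\beta^4+\dots+\beta^{2t}<\beta/2$, with $\lambda_0=0$. Then (3) gives, inductively,
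$$L_t\le\lambda_{t-1}b_t^2+\ell(a_t,b_t)\le\lambda_ta_t^2 .$$
Since $\|\mu\|^2=N(\mu)^2+L_{d-1}$, the residual fraction is at most
$$\frac{\lambda_{d-1}}{1+\lambda_{d-1}}=\frac{\beta^2-\beta^{2d}}{1-\beta^{2d}} .$$
For $\mu=(1,\beta,\dots,\beta^{d-1})$, the identity $F(1,\beta)=1$ gives $N(\mu)=1$, so equality holds. ∎

We record two consequences for later use.

First, the same induction with the fixed value $\lambda=\beta/2$ gives $\frac\beta2b_1^2+L_t\le\frac\beta2a_t^2$. As $(1+\beta/2)^{-1}=2\beta$, this yields
$$N(\mu)^2\ge2\beta\|\mu\|^2+\beta^2\min_i\mu_i^2. \tag{4}$$
In dimension one, (4) holds with equality.

Second, a dyadic $g$ has $N(g)=1$, so $G_\star(g)$ has root direction $\pm g$. **To specify a tree, it therefore suffices to specify a dyadic vector.**

### 7.2. Proof of Theorem 2

Let $N_T(\mu)$ be the largest root magnitude on $T$, and let $T',T''$ be the two subtrees of the root. Since $F$ is nondecreasing, $N_T=F(N_{T'},N_{T''})$, as in [1]. Put
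$$R_T=\max_{\mu\ne0}\|\mu\|^2/N_T(\mu)^2,$$
so that $\varepsilon(\mathcal G_T)=1-1/R_T$. A single leaf has $R_T=1$.

The two parts of $\mu$ can be chosen and scaled independently, so
$$R_T=\max\{R_{T'}A^2+R_{T''}B^2:\ A,B\ge0,\ F(A,B)\le1\}.$$
The feasible region is a polygon with vertices $(0,0)$, $(1,0)$, $(1,\beta)$, $(\beta,1)$ and $(0,1)$. By convexity,
$$R_T=\max\{R_{T'}+\beta^2R_{T''},\ \beta^2R_{T'}+R_{T''}\}.$$
A balanced tree thus has $R_T=(1+\beta^2)^{\log_2d}=d^\alpha$.

For a general tree, $R_T\ge d^\alpha$ follows by induction once we show $p^\alpha+\beta^2q^\alpha\ge(p+q)^\alpha$ for $p\ge q>0$. Let
$$\phi(t)=1+\beta^2t^\alpha-(1+t)^\alpha,$$
which vanishes at $t=0$ and $t=1$. Its derivative has the sign of $\beta^2-(t/(1+t))^{1-\alpha}$, a decreasing function. So $\phi$ first rises and then falls, and $\phi\ge0$ on $[0,1]$. Take $t=q/p$. ∎

### 7.3. Three lemmas for Theorem 3

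**Lemma 1 (Lattice codebook).** *Let $8\mid d$ and $0.7\le\sigma\le1$. There is a codebook indexed by at most $30d\,(17.08\sigma)^{d/2}$ integers with the following property. For every $z\ne0$, we can find in polynomial time a codeword $x$, its index, and $s>0$ with*
$$\|x\|^2>\sigma d,\qquad\|x-sz\|^2\le d/8,\qquad\|x-sz\|_\infty\le1 .$$
*In particular, $\langle z,x\rangle\ge\sqrt{1-1/(8\sigma)}\,\|z\|\|x\|$. Indices are decoded in polynomial time.*

*Proof.* We use these facts about $E_8$ [11]. It is an even self-dual lattice with covering radius 1. It has $240\sum_{j\mid n}j^3\le240n^4$ vectors of squared norm $2n$. Its Voronoi cell is $\{y:\langle y,r\rangle\le1\text{ for all }r\}$, where $r$ ranges over the 240 vectors of squared norm 2.

Let $\Lambda=E_8^{d/8}$. It has $30d$ vectors of squared norm 2, and they describe its Voronoi cell in the same way. The codewords are the sums $x'+r$ with $x',r\in\Lambda$, $\|x'\|^2\le\sigma d$ and $\|r\|^2=2$.

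Poisson summation gives
$$\sum_{x\in E_8}e^{-\|x\|^2/(2\sigma)}=(2\pi\sigma)^4\sum_{x\in E_8}e^{-2\pi^2\sigma\|x\|^2}\le(2\pi\sigma)^4\Big(1+\sum_{n\ge1}240n^4e^{-27n}\Big).$$
The last factor is below $1+10^{-9}$. The number of choices of $x'$ is therefore at most
$$e^{d/2}(2\pi\sigma)^{d/2}(1+10^{-9})^{d/8}\le(17.08\sigma)^{d/2}.$$
These points are ranked and unranked by dynamic programming over the blocks of eight coordinates and the integer squared norm [12].

To encode, start from $x=0$ and $s=0$. Increase $s$ for as long as $sz-x$ stays in the Voronoi cell. At the last such $s$, which is positive, some $r$ satisfies $\langle sz-x,r\rangle=1$ and $\langle z,r\rangle>0$. Replace $x$ by $x+r$, which is equally close to $sz$, and continue.

Each replacement raises $\|x\|^2$ by $2s\langle z,r\rangle>0$, hence by at least 2. After $O(d)$ replacements $\|x\|^2$ first exceeds $\sigma d$, and we stop. The final $x$ is a codeword and a nearest lattice point to $sz$. Each of its blocks is thus within distance 1 of the corresponding block of $sz$.

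Finally, $x$ lies within $\|x\|/\sqrt{8\sigma}$ of the ray through $z$. This gives the bound on the inner product. ∎

The next lemma extends the bound $N(a)^2\ge2\beta\|a\|^2$ to a list with one extra entry $f$ that may take any real weight. The extra entry is counted with no loss.

**Lemma 2 (One unrestricted weight).** *Let $a_1,\dots,a_n>0$, $f\ge0$ and $Z=2\beta\|a\|^2+f^2$. There are $w_1,\dots,w_n\in\mathcal W$ with $w_0:=1-\sum_{i\ge1}w_i\ge0$ and*
$$\sum_{i\ge1}a_i\sqrt{w_i}+f\sqrt{w_0}\ge\sqrt Z .$$
*The weights $w_1,\dots,w_n$, with those below $2^{-d}$ replaced by zero, can be computed in time polynomial in $n$ and $d$.*

*Proof.* Call the left side the *value*. We use induction on $n$. For $n=0$, take $w_0=1$.

Suppose the entries are split into groups $A,B$, and $f^2=f_A^2+f_B^2$. Solutions of values $V_A,V_B$ for $(a_A,f_A)$ and $(a_B,f_B)$ can be *combined* by halving all their weights. The combined value is at least $(V_A+V_B)/\sqrt2$, because Cauchy–Schwarz gives
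$$f_A\sqrt{w_0^A/2}+f_B\sqrt{w_0^B/2}\le f\sqrt{(w_0^A+w_0^B)/2}.$$

Form the groups by inserting the entries in decreasing order, each into the group with the smaller sum of squares. Let $A$ be the heavier group at the end, and let $m$ be its last, and smallest, entry. Then
$$0\le\delta:=2\beta(\|a_A\|^2-\|a_B\|^2)\le2\beta m^2 .$$
Both groups are nonempty if $n\ge2$.

*Case 1: $f^2\ge\delta$.* Take $f_A^2=(f^2-\delta)/2$ and $f_B^2=(f^2+\delta)/2$. Each subproblem has $Z/2$ in place of $Z$, so combining their solutions gives value at least $\sqrt Z$.

For $n\ge2$, those solutions exist by induction. For $n=1$, group $B$ is empty, and we repeat the argument on $(a_1,f_A)$. Each repetition halves $Z$, while this case requires $Z\ge4\beta a_1^2$. So Case 2 is reached after finitely many repetitions.

*Case 2: $f^2<\delta$.* Take $f_A=0$ and $f_B=f$, and put
$$P=2\beta\|a_A\|^2+\beta^2m^2,\qquad Q=2\beta\|a_B\|^2+f^2 .$$
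By (4), group $A$ has a solution of value at least $\sqrt P$. By induction, $(a_B,f)$ has one of value at least $\sqrt Q$. Also
$$P+Q=Z+\beta^2m^2,\qquad 0<P-Q\le(2\beta+\beta^2)m^2=m^2 .$$
Using either the first solution alone or the combination, we reach value at least $F(\sqrt P,\sqrt Q)$. It remains to show that $\ell(\sqrt P,\sqrt Q)\le\beta^2m^2$.

If $|A|=1$, then $P=m^2$, and this is (3) with $\lambda=0$. If $|A|\ge2$, then $P\ge(1+2\beta)m^2$ and $Q\ge2\beta m^2$, so $\sqrt P+\sqrt Q\ge2m$. Therefore
$$\ell(\sqrt P,\sqrt Q)\le\frac{(P-Q)^2}{2(\sqrt P+\sqrt Q)^2}\le\frac{m^2}8<\beta^2m^2 .$$

Every choice above is made before recursing, and each level of recursion halves the weights. Each level has at most $n$ nonempty subproblems. Stopping below depth $d$ gives the claimed running time. ∎

**Lemma 3 (Rounding to dyadic vectors).** *Let $v,y\in\mathbb R^d$ have disjoint supports, and let the weights of $v$ lie in $\mathcal W$. Suppose that*
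$$\|v\|^2+\rho\|y\|^2+\|y\|_\infty^2\le1,\qquad\rho:=\frac{(1+\sqrt2)^2}{4\sqrt2}<1.0304 .$$
*Then $v+y$ is in the convex hull of a list of at most $(d+1)^2$ dyadic vectors. The list is computable from $(v,y)$ in polynomial time if all nonzero entries have magnitude at least $2^{-O(d)}$.*

*Proof.* If $v+y=0$, use a coordinate vector and its negative. Otherwise, number the nonzero entries of $y$ by decreasing magnitude. Write
$$|y_j|=l_j(1+\beta p_j),$$
where $l_j$ is an integer power of $\sqrt2$ and $0\le p_j<1$. Then $l_1\ge l_2\ge\cdots$.

Put $S_j=p_1+\dots+p_j$ and $S_0=0$, and take $U$ uniform on $[0,1)$. Let
$$\xi_j=\lfloor S_j+U\rfloor-\lfloor S_{j-1}+U\rfloor\in\{0,1\},\qquad\tilde y_j=\operatorname{sgn}(y_j)\,l_j(1+\beta\xi_j).$$
Then $\mathbb E\xi_j=p_j$, so $\mathbb E\tilde y=y$. The vector $\tilde y$ takes at most $d+1$ values.

Every partial sum of the $\xi_j-p_j$ is below 1. Summation by parts therefore gives
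$$\|\tilde y\|^2=\sum_jl_j^2(1+\xi_j)\le\sum_jl_j^2(1+p_j)+l_1^2 .$$
With $t=|y_j|/l_j$, we have $1+p_j=(1+\sqrt2)t-\sqrt2\le\rho t^2$. Hence $q=v+\tilde y$ has norm at most 1, and its weights lie in $\mathcal W$.

While the total weight is below 1, double a smallest nonzero weight. The deficit is a positive multiple of that weight, so the total never exceeds 1. This ends at a dyadic vector $g$ with $q_i=t_ig_i$ and $t_i\in[0,1]$.

Take another uniform $U'$, and negate $g_i$ whenever $U'>(1+t_i)/2$. The result is dyadic, has mean $q$, and takes at most $d+1$ values. Listing all outcomes of $(U,U')$ proves the lemma. ∎

### 7.4. Proof of Theorem 3: the code

We may assume $\|\mu\|=1$, since the case $\mu=0$ is trivial. We construct three indexed families of dyadic vectors, using the third only for $d\ge d_0$. The encoder generates the candidates described below and stores the index of one that maximizes $|\langle\mu,g\rangle|$. The decoder recovers $g$ and outputs $G_\star(g)$.

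*Family 1.* These are the root directions of $T$. Each is determined by its sign pattern in $\{0,\pm1\}^d$. Indeed, a node halves its weight if both subtrees meet the support, and otherwise passes it whole to the subtree that does. So $3^d$ indices suffice. The candidate is the direction given by the greedy angles on $T$, which is optimal on $T$ by Section 7.2. This proves part 1.

*Family 2.* Apply Lemma 1 to $\mu$ with $\sigma=0.7$, and set $p=\sqrt{2\beta}\,x/\|x\|$. Starting from $h_0=0$, for $t=1,\dots,4096$ let $g_t$ be a dyadic vector maximizing $\langle h_{t-1}+p,g\rangle$, and put
$$h_t=h_{t-1}+p-g_t .$$
Theorem 1 computes each $g_t$, and the list depends only on $x$. By (4),
$$\langle h_{t-1}+p,g_t\rangle\ge\sqrt{2\beta}\,\|h_{t-1}+p\|\ge\langle h_{t-1}+p,p\rangle .$$
It follows that
$$\|h_t\|^2\le\|h_{t-1}\|^2-\|p\|^2+1=\|h_{t-1}\|^2+\beta^2 .$$
The average of the $g_t$ is $p-h_{4096}/4096$, which is within $\beta/64$ of $p$. Some $t$ therefore has
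$$\langle\mu,g_t\rangle\ge\sqrt{2\beta\cdot\tfrac{23}{28}}-\frac\beta{64}>0.818>\sqrt{2/3}.$$
This proves part 2.

We index this family by $(x,t)$. Since $17.08\cdot0.7<12$, Families 1 and 2 together use a fraction at most
$$4\,(3/4)^d+491520\,d\,(3/4)^{d/2}$$
of the $4^{d-1}$ bit strings. This fraction is below $0.64$ at $d=128$ and decreases thereafter.

*Family 3.* Let $k=\lfloor d/(300\log_2d)\rfloor$ and $\tau=(399/400)^k$. Start from $z=\mu$ and $I=\emptyset$. While $|I|<k$ and $\|z\|_\infty>\|z\|/20$, add the index of an entry of $z$ of largest magnitude to $I$, and set that entry to zero.

If $\|z\|_\infty>\|z\|/20$ still holds at the end, then $\|z\|^2\le\tau$, and we reset $z=0$. In all cases
$$\|z\|_\infty\le\|z\|/20,\qquad\|\mu_I\|^2+\|z\|^2\ge1-\tau .$$

Apply Lemma 2 to $(|\mu_i|)_{i\in I}$ and $f=\sqrt{2\beta}\,\|z\|$. Replace the weights $w_i$, $i\in I$, that are below $2^{-d}$ by zero, and increase $w_0$ accordingly. Put $v_i=\operatorname{sgn}(\mu_i)\sqrt{w_i}$ on $I$, and $v_i=0$ elsewhere. Then $w_0=1-\|v\|^2$ and
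$$\langle\mu,v\rangle+f\sqrt{w_0}\ge\sqrt{2\beta(1-\tau)}-\sqrt{k}\,2^{-d/2}. \tag{5}$$

If $z=0$, put $y=0$. Otherwise apply Lemma 1 to $z$ with $\sigma=0.92$. We have $s\|z\|\le\|x\|+\sqrt{d/8}\le1.37\|x\|$. For $d\ge1100$, this gives
$$\|x\|_\infty\le s\|z\|/20+1\le0.1\|x\| .$$
Let $y$ vanish on $I$ and agree with $\sqrt{w_0}\,x/(1.02\|x\|)$ outside $I$. Since $\rho+0.01<1.02^2$, the pair $(v,y)$ satisfies the hypothesis of Lemma 3. Its nonzero entries have magnitude at least $2^{-O(d)}$, because $w_0$ is a multiple of $2^{-d}$ and $E_8\subset\frac12\mathbb Z^8$. Moreover,
$$\langle\mu,y\rangle=\frac{\sqrt{w_0}\,\langle z,x\rangle}{1.02\|x\|}\ge\frac{\sqrt{1-1/7.36}}{1.02}\,\|z\|\sqrt{w_0}\ge f\sqrt{w_0},$$
where the last step uses $\sqrt{1-1/7.36}/1.02>0.911>\sqrt{2\beta}$.

Some member $g$ of the list in Lemma 3 has $\langle\mu,g\rangle\ge\langle\mu,v+y\rangle$, which is at least the right side of (5). Since $1-2\beta=\beta^2$, equation (1) bounds its residual by
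$$\beta^2+\tau+2\sqrt k\,2^{-d/2}=\beta^2+2^{-\Omega(d/\log d)} .$$

An index in Family 3 consists of three parts:

- At most $k$ triples (position, sign, weight) describe $I$ and $v$. There are at most $(2d(d+2)+1)^k\le d^{3k}\le2^{d/100}$ choices.
- The codeword $x$, or a mark that $z=0$, has at most $1+30d\cdot15.72^{d/2}$ choices.
- The position in the list has at most $(d+1)^2$ choices.

Since $\frac12\log_215.72<1.988$, the total is $o(4^d)$. For large enough $d_0$, all three families fit in $2(d-1)$ bits. This proves part 3. Every step of encoding and decoding takes polynomial time. ∎

### 7.5. Proof of Theorem 3: the converse

Let $u^{(k)}=(1,\beta,\dots,\beta^{k-1},\beta^{k-1})\in\mathbb R^{k+1}$. Then
$$\|u^{(k)}\|^2=1+\beta/2+(1-\beta/2)\beta^{2k-2},$$
which is below $5/4$ for $k\ge3$.

Let $k\ge3$, and suppose weights $w_i\in\mathcal W$ with sum at most 1 satisfy $\sum_iu^{(k)}_i\sqrt{w_i}>1$. If $w_1=1$, the sum equals 1. If $w_1\le1/4$, Cauchy–Schwarz bounds it by $\frac12+\frac12$. Hence $w_1=1/2$, and
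$$\sum_{i\ge2}\frac{u^{(k)}_i}{\beta}\sqrt{2w_i}>\frac{\sqrt2-1}{\beta}=1 .$$
This is the same condition for $u^{(k-1)}$ and the weights $2w_i$. By induction, $w_j=2^{-j}$ for all $j\le k-2$.

Now place the entries of $u^{(k)}$ at distinct positions $i_1,\dots,i_{k+1}$ of an otherwise zero vector $\mu$. If a dyadic $g$ has $|\langle\mu,g\rangle|>1$, then $g_{i_j}^2=2^{-j}$ for $j\le k-2$. Its other weights sum to $2^{-(k-2)}$. So $g$ determines the ordered tuple $(i_1,\dots,i_{k-3})$.

Take $k=3+\lceil2d/\log_2(d/2)\rceil$, which is below $d/2$ for $d\ge128$. There are at least $(d/2)^{k-3}\ge4^d>|\mathcal F|$ such tuples. For some placement, therefore, every root direction from $\mathcal F$ has $|\langle\mu,g\rangle|\le1$. By (1),
$$\varepsilon(\mathcal F)\ge1-\|u^{(k)}\|^{-2}\ge\beta^2+\tfrac12(1-\beta/2)\beta^{2k-2}\ge\beta^2+\beta^{2k}.$$
Since $k=O(d/\log d)$, this is the stated bound. ∎

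### 7.6. Proof of Corollary 1

We follow the argument of [1], which uses only the orthogonality of $G$. For any row $y$ and any $c\in\mathbb R$,
$$\|\mathcal Q_b(y)-y\|^2\le\frac{d(\max_iy_i-\min_iy_i)^2}{4(2^b-1)^2}\le\frac{d\,\|y-c\mathbf 1\|^2}{2(2^b-1)^2}.$$
Sum this over the rows of $XGH$, using the value of $c$ that attains (1). The cross terms cancel because the rows of $E$ sum to zero. Therefore
$$\frac{\|\widehat X-X\|_F^2}{nd}\le\frac{\mathcal J_\mu(G)+\|E\|_F^2/n}{2(2^b-1)^2}.$$
The right side depends on $G$ only through $\mathcal J_\mu(G)$, so Theorems 1 and 3 give the claims. ∎
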